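# Short Convergence Proofs for Accelerated Iterated Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theory of accelerated iterated filtering (Nguyen 2023) rests on two theorems about an accelerated gradient method with biased gradients. One gives bounds for general step sizes, and the other gives rates. We give short, self-contained proofs of both under the original assumptions: a Lipschitz score, a compact parameter set containing the iterates, and suitably summable gradient errors. For non-concave log-likelihoods, the points at which the score is estimated perform ordinary gradient ascent with a square-summable error. The rate therefore follows from one telescoping inequality, without the general bounds. Each general bound follows from a one-step inequality for a potential function. The printed concave statements need two corrections, both indicated by their original proofs: one symbol must be replaced, and the step sizes must be restricted. We prove the corrected statements and show by example that the printed ones are false.

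*Keywords*: iterated filtering, accelerated gradient, biased gradient, potential function, convergence rate.

## 1. Introduction

The likelihood of a partially observed Markov process (POMP) model is seldom available in closed form, even when the model is easy to simulate. Iterated filtering (Ionides, Bretó, and King 2006) addresses this by perturbing the parameters and reading a biased estimate of the score from a particle filter. Nguyen (2023) combined such estimates with the version of Nesterov's (1983) method due to Ghadimi and Lan (2016). The main result of that paper is that the usual convergence rates survive when the errors decay quickly enough.

Its proof adapts that of Ghadimi and Lan (2016), which is the shortest earlier argument we know for these statements, even with exact gradients. In the non-concave case, the gap between two sequences of iterates is expanded over all past gradients and bounded by Jensen's inequality. A double sum is then reordered, and the resulting coefficients are estimated. The same expansion appears in recent work (Yu and Lin 2026, Lemma 4.2). On bounded domains, Ghadimi and Lan (2016, Theorem 2) and Liang, Monteiro, and Sim (2021) obtain non-convex rates by another route, carrying curvature terms through the accelerated convex analysis.

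Our proofs draw on several older ideas. Mangasarian and Solodov (1994) treated momentum as a perturbation of the gradient method. The one-step inequality we use for a perturbed gradient is standard (e.g., Ajalloeian and Stich 2020). Potentials that add a squared momentum term to the objective appear, for constant parameters, in Jin, Netrapalli, and Jordan (2018) and Gupta, Siegel, and Wojtowytsch (2023). In the concave case we use the classical comparison point and potential (Tseng 2008; Beck and Teboulle 2009; Bansal and Gupta 2019), and claim no new idea. Schmidt, Le Roux, and Bach (2011) studied gradient errors in that case, for a related algorithm and under a weaker error condition.

This paper makes three contributions. First, it derives the non-concave rate directly, with no estimate of the gap beyond the diameter of the parameter set. The argument covers the whole stated range of step sizes, part of which the original proof does not reach. Second, it proves the general bounds with their original constants, using no auxiliary lemma, expansion over past gradients, or double sum. Third, it shows that the printed concave statements cannot be proved without correction.

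Section 2 fixes the setting and Section 3 states the theorems. Section 4 gives the counterexamples and Section 5 concludes. The complete proofs are in Appendix A, and Appendix B removes compactness from the rates.

## 2. Background of the accelerated biased gradient method

Let $\ell$ be the log-likelihood of a POMP model with parameter set $\Theta\subset\mathbb R^p$. Only the following properties of $\ell$ are used.

**Assumption 1.** *The function $\ell$ is differentiable and attains its maximum $\ell^*$ at $\theta^*\in\Theta$. Its gradient is $L$-Lipschitz for some $L>0$, and*

$$|\ell(\vartheta)-\ell(\theta)-\langle\nabla\ell(\theta),\vartheta-\theta\rangle|\le \frac L2\|\vartheta-\theta\|^2,\qquad \theta,\vartheta\in\Theta. \tag{1}$$

This is Assumption 5 of Nguyen (2023), where (1) is given as an equivalent form. On a convex set, (1) follows by integrating the Lipschitz condition along a segment. Whenever $\ell$ is called concave, $\Theta$ is understood to be convex.

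**Algorithm 1** (Accelerated biased gradient). Take $\theta_0^{ag}=\theta_0\in\Theta$, step sizes $\beta_k,\lambda_k>0$, and weights $\alpha_1=1$, $\alpha_k\in(0,1)$ for $k\ge2$. For $k\ge1$ set

$$\theta_k^{ga}=(1-\alpha_k)\theta_{k-1}^{ag}+\alpha_k\theta_{k-1}, \tag{2}$$

$$\theta_k=\theta_{k-1}+\lambda_k g_k, \tag{3}$$

$$\theta_k^{ag}=\theta_k^{ga}+\beta_k g_k, \tag{4}$$

where $g_k=\nabla_k+\epsilon_k$ estimates the score $\nabla_k=\nabla\ell(\theta_k^{ga})$ with error $\epsilon_k$.

**Assumption 2.** *The set $\Theta$ is compact, with diameter $D$, and contains the iterates. Moreover, $\sum_k\lambda_k\|\epsilon_k\|\le A<\infty$.*

This is Assumption 6 of Nguyen (2023). That the iterates lie in $\Theta$ is implicit there, since $\ell$ is defined on $\Theta$ and is evaluated at all three sequences. All our statements are deterministic, and apply to any Monte Carlo run whose errors satisfy the hypotheses.

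We write

$$d_k=\theta_k-\theta_k^{ag},\qquad \Gamma_1=1,\qquad \Gamma_k=(1-\alpha_k)\Gamma_{k-1}\quad(k\ge2).$$

With the convention $1/\Gamma_0=0$, we have $(1-\alpha_k)/\Gamma_k=1/\Gamma_{k-1}$ for every $k\ge1$.

## 3. Proposed convergence analysis

The theorems are numbered as in Nguyen (2023).

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $N\ge1$.*

*a) Suppose that*

$$C_k:=1-L\lambda_k-\frac{L(\lambda_k-\beta_k)^2}{2\lambda_k\alpha_k\Gamma_k}\sum_{\tau=k}^N\Gamma_\tau>0,\qquad 1\le k\le N. \tag{5}$$

*Then, with $B=\sum_{k=1}^N\lambda_k\|\epsilon_k\|\|g_k\|$,*

$$\min_{k\le N}\|g_k\|^2\le\frac{\ell^*-\ell(\theta_0)+B}{\sum_{k=1}^N\lambda_kC_k}. \tag{6}$$

*If the errors are bounded, then $B$ is bounded uniformly in $N$.*

*b) Suppose that $\ell$ is concave and that*

$$\alpha_k\lambda_k\le\beta_k<\frac1L,\qquad s_k:=\frac{\alpha_k}{\lambda_k\Gamma_k}\ \text{ is non-increasing}. \tag{7}$$

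*Put*

$$e_k=\|\epsilon_k\|\big(\beta_k\|g_k\|+\alpha_k\|\theta_{k-1}-\theta^*\|\big),\qquad R_N=\frac{\|\theta_0-\theta^*\|^2}{2\lambda_1}+\sum_{k=1}^N\frac{e_k}{\Gamma_k}. \tag{8}$$

*Then*

$$\min_{k\le N}\|g_k\|^2\le\frac{2R_N}{\sum_{k=1}^N\Gamma_k^{-1}\beta_k(1-L\beta_k)},\qquad \ell^*-\ell(\theta_N^{ag})\le\Gamma_NR_N. \tag{9}$$

The main result gives rates for a specific choice of parameters.

**Theorem 2.** *Let Assumptions 1 and 2 hold. For some $\delta>0$, take*

$$\beta_k=\beta=\frac1{2L},\qquad \alpha_k=1-\Big(1-\frac1k\Big)^{1+\delta},\qquad\text{so that}\quad \Gamma_k=k^{-1-\delta}. \tag{10}$$

*a) Suppose that $\lambda_k\ge\beta$ for all $k$, as happens when $\lambda_k\in[\beta,(1+1/k)\beta]$. Then*

$$\sum_{k=1}^\infty\|\nabla_k\|^2\le4L\big(\ell^*-\ell(\theta_0)\big)+4L^2\big(A+(1+\delta)D\big)^2. \tag{11}$$

*Both $\min_{k\le N}\|g_k\|^2$ and $\min_{k\le N}\|\nabla_k\|^2$ are $O(1/N)$. In particular, a point with $\|\nabla\ell\|^2\le\rho$ is reached within $O(1/\rho)$ iterations.*

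*b) Suppose that $\ell$ is concave and $\sum_k k^{1+\delta}\|\epsilon_k\|<\infty$, as happens when $\|\epsilon_k\|=O(k^{-2-\delta-\delta_1})$ with $\delta_1>0$. Take*

$$\lambda_k=c\big(k^{1+\delta}-(k-1)^{1+\delta}\big), \tag{12}$$

*where either $\delta<1$ and $c>0$, or $\delta=1$ and $0<c\le1/(8L)$. Then*

$$\min_{k\le N}\|g_k\|^2=O(N^{-2-\delta}),\qquad \ell^*-\ell(\theta_N^{ag})=O(N^{-1-\delta}). \tag{13}$$

*The first bound also holds with $\nabla_k$ in place of $g_k$. In particular, a point with $\|\nabla\ell\|^2\le\rho$ is reached within $O(\rho^{-1/(2+\delta)})$ iterations.*

Three remarks relate these statements to the printed ones.

First, the printed Theorem 1b has $\|\theta_{k-1}-\theta_0\|$ where (8) has $\|\theta_{k-1}-\theta^*\|$. The latter is what the original proof yields, through equation (30) of Nguyen (2023) at $\theta=\theta^*$. Both bounds in (9) fail with the former (Section 4.1).

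Second, the printed Theorem 2b has $c=1$ and any $\delta>0$. Its proof introduces the factor $c$, requires $\alpha_k\lambda_k<\beta$ for large $k$, and notes that this forces $\delta\le1$. Our hypothesis lists exactly the pairs $(\delta,c)$ that meet this requirement. The unrestricted statement is false (Section 4.2).

Third, the printed Theorem 1a chooses $B$ after $N$, as we do. Without a further condition such as bounded errors, no single $B$ need work for all $N$ (Section 4.1).

The main simplification is a change in the sequence along which $\ell$ is followed. Earlier proofs of Theorem 2a follow $\theta_k$, whose distance from the next estimation point is $(1-\alpha_{k+1})\|d_k\|$. This coefficient is close to one, so $d_k$ must be shown to be small. We follow $\theta_k^{ga}$, for which (2) and (4) give

$$\theta_{k+1}^{ga}=\theta_k^{ga}+\beta_kg_k+\alpha_{k+1}d_k. \tag{14}$$

Here the coefficient of $d_k$ is $O(1/k)$, so it suffices that $d_k$ is bounded. Table 1 lists the steps that disappear.

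Table 1: Comparison with the proofs of Ghadimi and Lan (2016) and Nguyen (2023)

| Result | Earlier proof | Present proof |
|---|---|---|
| Theorem 1a | One-step estimate, recursion lemma, identity for the weights, Jensen's inequality over the past, reordering of a double sum | Same one-step estimate, two-point convexity, telescoping |
| Theorem 2a | All of Theorem 1a, tail bound for $\sum\Gamma_\tau$, lower bound for $C_k$ | Inequality (1) applied to (14), telescoping |
| Theorems 1b, 2b | Three estimates, recursion lemma, summation by parts | One inequality for the classical potential |

The direct argument also reaches further. For the admissible choice $\lambda_k=(1+1/k)\beta$, letting $N\to\infty$ and then $k\to\infty$ gives

$$C_k\to\frac12-\frac1{4\delta(1+\delta)}.$$

This limit is negative when $\delta<(\sqrt3-1)/2$, so (5) fails even for large $k$. The original proof of Theorem 2a treats only $\lambda_k-\beta=o(1/k)$.

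## 4. Examples

The examples below justify the three remarks and are not used in the proofs. Each has $p=1$ and $L=1$, and satisfies Assumptions 1 and 2. Prescribing $g_k$ is the same as prescribing the error $\epsilon_k$.

### 4.1. Quadratic toy examples

*The error term in Theorem 1b.* Let $\ell(\theta)=-(\theta-1)^2/2$ on $[-1,1]$, let $\theta_0=0$, and run $N$ steps. Put

$$a_k=\frac1{\lceil k/2\rceil},\qquad \Gamma_k=\frac1{a_1+\dots+a_k},\qquad \alpha_k=a_k\Gamma_k,\qquad \lambda_k=\frac{a_k}2.$$

For $k<N$ take $\beta_k=\alpha_k\lambda_k$ and $g_k=(-1)^k$. At the last step take $\beta_N=1/2$ and $\epsilon_N=0$. Then (7) holds with $s_k=2$.

For $k<N$, the iterate $\theta_k$ equals $-\lambda_k$ if $k$ is odd and $0$ if $k$ is even. Also $\theta_k^{ag}=(1-\alpha_k)\theta_{k-1}^{ag}+\alpha_k\theta_k$. Hence, for $k\le N$,

$$\theta_k^{ga}\in[-1/2,0],\qquad |\epsilon_k|\le5/2,\qquad |\theta_{k-1}-\theta_0|\le a_k/2.$$

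The last step gives $g_N\in[1,3/2]$, $\theta_N\in[-1/2,3/4]$ and $\theta_N^{ag}\in[1/4,1/2]$. The left sides in (9) are therefore at least $1$ and $1/8$.

With $\theta_0$ in place of $\theta^*$ in $e_k$, we would have $R_N\le1+\frac52\sum_k a_k^2<10$. The two bounds would then give $1\le80\Gamma_N$ and $1/8\le10\Gamma_N$. Both fail for large $N$, because $\Gamma_N\to0$.

*The constant in Theorem 1a.* Let $\ell(\theta)=-\theta^2/2$ on $[-5,5]$, with $\theta_0=0$ and $\alpha_k=1/2$ for $k\ge2$. For even $k$ take $\lambda_k=\beta_k=1/2$ and $\epsilon_k=0$, so that $C_k=1/2$. For odd $k$ take $\beta_k=10^{-k-1}$ and $\lambda_k=4\beta_k^2$, so that $C_k\ge1/2-\lambda_k>0$.

For odd $k$, choose $g_k$ to make $\theta_{k+1}^{ga}=(-1)^{(k+1)/2}$. This means that

$$(\beta_k+\lambda_k)g_k=2(-1)^{(k+1)/2}-\theta_k^{ga}-\theta_{k-1}.$$

We claim that $|\theta_{k-1}|\le1$ and $|\theta_{k-1}^{ag}|\le1/2$ for odd $k$. Whenever this holds, the right side has modulus in $[1/4,4]$, so $1\le|g_k|\le4/\beta_k$. The odd steps thus move $\theta_k$ by at most $16\sum_{k\text{ odd}}\beta_k<1/2$ in total. The even steps move it alternately by $1/2$ and $-1/2$, and set $\theta_k^{ag}=\pm1/2$. The claim follows by induction.

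Consequently all iterates lie in $[-5,5]$, the sum $\sum_k\lambda_k|\epsilon_k|$ is finite, and $|g_k|\ge1$ for every $k$. Since $\ell(\theta_0)=\ell^*$, any $B$ satisfying (6) is at least $\lfloor N/2\rfloor/4$.

### 4.2. Non-quadratic toy example

Take $\delta=c=1$ in (10) and (12), as the printed Theorem 2b permits. Then $\beta=1/2$, $\lambda_k=2k-1$ and $\alpha_k=(2k-1)/k^2$. Start at $\theta_0=1$ and prescribe $g_k=2(-1)^k/(2k-1)$, so that $\theta_k=(-1)^k$. Writing $y_k=\theta_k^{ga}$ and $y_0=0$, equations (2) and (4) give

$$k^2y_k-(k-1)^2y_{k-1}=(-1)^{k-1}\Big[\frac54(2k-1)+\frac1{4(2k-3)}\Big].$$

Summing, and bounding the tail of the alternating series, we obtain for some constant $\kappa$

$$y_k=\frac{5(-1)^{k-1}}{4k}+\frac{\kappa}{k^2}+O(k^{-3}).$$

It follows that

$$y_{k+2}-y_k=\frac{5(-1)^k}{2k^2}+O(k^{-3}),\qquad g_{k+2}-g_k=-\frac{2(-1)^k}{k^2}+O(k^{-3}).$$

From some index $k_0$ on, the odd-indexed $y_k$ therefore decrease to $0$ and the even-indexed $y_k$ increase to $0$. The slopes $(g_{k+2}-g_k)/(y_{k+2}-y_k)$ tend to $-4/5$, so we may assume that they lie in $[-1,0]$ for $k\ge k_0$.

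Let $\varphi$ interpolate linearly between neighbouring points $(y_k,g_k)$, $k\ge k_0$, with $\varphi(0)=0$ and constant values beyond the outermost points. Then $\varphi$ is non-increasing and $1$-Lipschitz. Hence $\ell(\theta)=\int_0^\theta\varphi$ is concave and satisfies Assumption 1 with $\theta^*=0$.

The iterates are bounded and $\epsilon_k=0$ for $k\ge k_0$, so Assumption 2 holds on a large enough interval. Yet $\min_{k\le N}g_k^2=4/(2N-1)^2$, which is not $O(N^{-3})$.

## 5. Conclusion

Under the original assumptions, the non-concave rate behind accelerated iterated filtering is a consequence of the elementary theory of inexact gradient ascent. At the points where the score is estimated, momentum contributes an error of order $1/k$, which is square-summable. The remaining statements, with the two corrections described in Section 3, follow from two potential inequalities.

As in the original work, the decay of the errors is a hypothesis. How many particles a filter needs to achieve that decay is a separate question, which we have not addressed.

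## A. Proofs

### A.1. Proof of Theorem 1

*Proof.* a) Put $Q_k=\|d_k\|^2/\Gamma_k$ and $T_k=\sum_{\tau=k}^N\Gamma_\tau$, with $Q_0=T_{N+1}=0$. By (2)–(4),

$$\theta_{k-1}-\theta_k^{ga}=(1-\alpha_k)d_{k-1},\qquad d_k=(1-\alpha_k)d_{k-1}+\alpha_k\,\frac{\lambda_k-\beta_k}{\alpha_k}\,g_k. \tag{15}$$

The first identity gives $\|\nabla\ell(\theta_{k-1})-\nabla_k\|^2\le L^2(1-\alpha_k)\|d_{k-1}\|^2=L^2\Gamma_kQ_{k-1}$. Using (1) and then $ab\le(a^2+b^2)/2$, we get

$$
\begin{aligned}
\ell(\theta_{k-1})-\ell(\theta_k)
&\le-\lambda_k\langle g_k-\epsilon_k,g_k\rangle+L\lambda_k\|g_k\|\sqrt{\Gamma_kQ_{k-1}}+\frac L2\lambda_k^2\|g_k\|^2\\
&\le-\lambda_k(1-L\lambda_k)\|g_k\|^2+\frac L2\Gamma_kQ_{k-1}+\lambda_k\|\epsilon_k\|\|g_k\|.
\end{aligned} \tag{16}
$$

The second identity and the convexity of $\|\cdot\|^2$ give

$$Q_k\le Q_{k-1}+\frac{(\lambda_k-\beta_k)^2}{\alpha_k\Gamma_k}\|g_k\|^2. \tag{17}$$

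Add $\frac L2T_{k+1}$ times (17) to (16). Since $T_{k+1}\le\Gamma_k+T_{k+1}=T_k$, the potential $V_k=\ell^*-\ell(\theta_k)+\frac L2T_{k+1}Q_k\ge0$ satisfies

$$V_k+\lambda_kC_k\|g_k\|^2\le V_{k-1}+\lambda_k\|\epsilon_k\|\|g_k\|.$$

Summing over $k\le N$, with $V_0=\ell^*-\ell(\theta_0)$, gives (6). Finally, $B\le A(\max_\Theta\|\nabla\ell\|+\sup_k\|\epsilon_k\|)$.

b) Put $h_k=\ell^*-\ell(\theta_k^{ag})$, $r_k=\|\theta_k-\theta^*\|$ and $v=(1-\alpha_k)\theta_{k-1}^{ag}+\alpha_k\theta^*$. By (2)–(4),

$$v-\theta_k^{ag}=\alpha_k(\theta^*-\theta_{k-1})-\beta_kg_k,\qquad 2\lambda_k\langle g_k,\theta^*-\theta_{k-1}\rangle=r_{k-1}^2-r_k^2+\lambda_k^2\|g_k\|^2.$$

Therefore

$$
\begin{aligned}
h_k-(1-\alpha_k)h_{k-1}&\le\ell(v)-\ell(\theta_k^{ag})\\
&\le\langle g_k-\epsilon_k,\,v-\theta_k^{ag}\rangle+\frac L2\beta_k^2\|g_k\|^2\\
&\le\frac{\alpha_k}{2\lambda_k}(r_{k-1}^2-r_k^2)-\frac{\beta_k}2(1-L\beta_k)\|g_k\|^2+e_k.
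\end{aligned}
$$

The first line is concavity. The second expands $\ell$ at $\theta_k^{ga}$, using concavity for $\ell(v)$ and (1) for $\ell(\theta_k^{ag})$. The third uses the two identities and $\alpha_k\lambda_k\le\beta_k$.

Divide by $\Gamma_k$ and use $s_{k+1}\le s_k$. The potential $E_k=h_k/\Gamma_k+s_{k+1}r_k^2/2$ then satisfies

$$E_k+\frac{\beta_k(1-L\beta_k)}{2\Gamma_k}\|g_k\|^2\le E_{k-1}+\frac{e_k}{\Gamma_k}. \tag{18}$$

Since $E_0=r_0^2/(2\lambda_1)$ and $E_N\ge h_N/\Gamma_N\ge0$, summing over $k\le N$ gives both bounds in (9). □

### A.2. Proof of Theorem 2

*Proof.* Bernoulli's inequality gives $\alpha_k\le(1+\delta)/k$.

a) By (14),

$$\theta_{k+1}^{ga}=\theta_k^{ga}+\beta(\nabla_k+\eta_k),\qquad \eta_k=\epsilon_k+2L\alpha_{k+1}d_k.$$

Inequality (1) and $L\beta\le1$ give

$$\ell(\theta_{k+1}^{ga})-\ell(\theta_k^{ga})\ge\beta\langle\nabla_k,\nabla_k+\eta_k\rangle-\frac\beta2\|\nabla_k+\eta_k\|^2=\frac\beta2\big(\|\nabla_k\|^2-\|\eta_k\|^2\big). \tag{19}$$

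By Assumption 2, $\|d_k\|\le D$ and $\sum_k\|\epsilon_k\|\le2LA$. Since $\sum_{k\ge2}k^{-2}<1$, Minkowski's inequality gives

$$\Big(\sum_k\|\eta_k\|^2\Big)^{1/2}\le2L\big(A+(1+\delta)D\big).$$

Summing (19), with $\theta_1^{ga}=\theta_0$, proves (11). Thus $\nabla_k$ and $g_k=\nabla_k+\epsilon_k$ are square-summable, and both minima are $O(1/N)$.

b) Here $\lambda_k=c\alpha_k/\Gamma_k$, so $s_k=1/c$ and $\alpha_k\lambda_k\le c(1+\delta)^2k^{\delta-1}$. By the hypothesis on $(\delta,c)$, this is at most $\beta$ for all $k$ beyond some $k_0$. These are the only step-size conditions used to derive (18), so (18) holds for $k>k_0$.

Since $\beta g_k=\theta_k^{ag}-\theta_k^{ga}$, we have $e_k\le2D\|\epsilon_k\|$. Summing (18) gives, for every $N>k_0$,

$$N^{1+\delta}h_N+\frac1{8L}\sum_{k=k_0+1}^Nk^{1+\delta}\|g_k\|^2\le E_{k_0}+2D\sum_{k=1}^\infty k^{1+\delta}\|\epsilon_k\|<\infty.$$

As $\sum_{k\le N}k^{1+\delta}\ge N^{2+\delta}/(2+\delta)$, this proves (13). The same bound holds for $\nabla_k=g_k-\epsilon_k$, because $\sum_kk^{1+\delta}\|\epsilon_k\|^2<\infty$. □

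## B. Additional results without compactness

Algorithm 1 has no projection step, so it is useful to know that the rates do not depend on assuming the iterates bounded.

**Proposition 1.** *Let Assumption 1 hold on $\Theta=\mathbb R^p$, let $\sum_k\lambda_k\|\epsilon_k\|<\infty$, and take the parameters (10). The $O(\cdot)$ conclusions of Theorem 2a hold if $\lambda_k\in[\beta,(1+1/k)\beta]$. Those of Theorem 2b hold under the hypotheses stated in that part.*

*Proof.* Inequalities (18) and (19) did not use compactness. Below, $K$ denotes constants independent of $N$.

a) Let $S_N=\sum_{k\le N}\|g_k\|^2$. Since $\alpha_k\ge1/k$, (15) gives

$$\|d_k\|\le(1-1/k)\|d_{k-1}\|+\beta\|g_k\|/k.$$

By induction, $\|d_k\|\le\beta\sqrt{S_k}$. Summing (19) now yields $S_N\le K+K\sum_{k\le N}S_k/k^2$. Choose $m$ with $K\sum_{k>m}k^{-2}\le1/2$. Then $S_N\le K+2KS_m+S_N/2$, so $S_N$ is bounded, and the conclusions follow as before.

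b) We bound the error sum by the potential itself, as in Schmidt *et al.* (2011). With $k_0$ as in Appendix A.2, let

$$M_N=\max_{k_0\le n\le N}\Big(E_n+\frac1{8L}\sum_{k=k_0+1}^nk^{1+\delta}\|g_k\|^2\Big).$$

For $k_0<k\le N$, both $\|g_k\|$ and $r_{k-1}$ are at most $K\sqrt{M_N}$. Hence $e_k\le K\|\epsilon_k\|\sqrt{M_N}$. Summing (18) gives $M_N\le E_{k_0}+K\sqrt{M_N}$, so $M_N$ is bounded, and the conclusions follow as before. □
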